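# An Adaptive Metropolis Algorithm Using the Exact Bayesian Filter Can Violate the Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational Bayesian adaptive Metropolis (VBAM) algorithm tunes its proposal covariance with an approximate Bayesian filter, and it satisfies a strong law of large numbers. It is shown that this law does not extend to the exact filter, nor to filters that stay within a prescribed constant factor of it. Take any bounded density with bounded support, in any dimension, and a covariance prior whose support is a sufficiently wide matrix interval. For a weakly mean-reverting state space model and a suitable translate of the density, the exact algorithm almost surely places nearly all of its samples in a set of arbitrarily small target probability. VBAM is valid for the same model and target. Without mean reversion, almost sure failure is impossible: for the isotropic random walk model, the strong law holds with a probability that tends to one exponentially in the length of an initial non-adaptive period.

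## 1. Introduction

The efficiency of a random walk Metropolis sampler depends on its proposal covariance, and adaptive Markov chain Monte Carlo (MCMC) methods learn this matrix during the run. The adaptive Metropolis (AM) algorithm [1] uses the sample covariance for the purpose.

Mbalawata, Särkkä, Vihola and Haario [2] proposed treating the samples as measurements in a state space model and learning the measurement noise covariance by Bayesian filtering. Since the exact filter is intractable, their VBAM algorithm uses the variational approximation of [3]. They proved a strong law of large numbers for bounded targets with bounded support, and for every uniformly completely observable and controllable model. They also suggested other filters, such as Rao–Blackwellized particle filters, on the condition that the adaptation can be shown to diminish.

One might expect this condition to be automatic for an accurate filter, because the posterior of a static parameter uses the whole history and forgets nothing. In this article we show that accuracy can instead force the sampler to fail. We construct models, admissible in the sense of [2], for which no sampler can both track the exact posterior mean within a prescribed factor and satisfy the strong law. The bias is essentially the largest possible: the sample mean of a coordinate ends up within any given $\varepsilon$ of the maximum of that coordinate over the support. The target may have any bounded density with bounded support, but it is translated far from the origin, and the upper covariance bound is taken large.

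Section 2 discusses earlier work and Section 3 defines the algorithm. The counterexample is proved in Section 4. Section 5 proves a positive result for the random walk model used in the experiments of [2].

## 2. Adaptive MCMC Methods and Misspecified Bayesian Learning

Convergence theorems for adaptive MCMC combine a mixing condition with adaptation that becomes small [4, 5] or rare [6]; see [7] for a recent account. Lower bounds on the rate of convergence are given in [8].

It is well known that adaptation can destroy convergence. Estimating the covariance from a moving window causes bias [9], and so do rules that react to the last few steps [4, 10]. An adaptive Gibbs sampler with specially designed selection probabilities can be transient [11]. In our example the support is compact, the kernels are simultaneously uniformly ergodic, and the adaptation rule is Bayes' formula applied to the entire past.

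The underlying phenomenon comes from the theory of misspecified models. Berk [12] showed that a posterior concentrates on the best-fitting parameters and may oscillate among them. Nyarko [13] showed that beliefs can cycle when they influence the data. Esponda, Pouzo and Yamamoto [14] describe such systems through action frequencies, and [15] studies their stochastic stability. Our Lemma 5 is an argument of the type in [12, 14]. In these works an observation depends on the past only through the current action. Oscillation alone does not settle our question, because every Metropolis kernel preserves the target. We must determine how the oscillations are correlated with the position of the chain.

## 3. Adaptive Metropolis Algorithm with Exact Bayesian Covariance Update

### 3.1. Kalman Filter

For $0<\alpha\le1$ and $q>0$, consider the model
$$x_k\sim N(\alpha x_{k-1},qI),\qquad y_k\sim N(x_k,\Sigma),\qquad x_0\sim N(m_0,P_0),\tag{1}$$
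in $\mathbb R^d$, with $P_0>0$. It is uniformly completely observable and controllable, and $\alpha=1$ gives the random walk model of [2].

For known $\Sigma$, the predictive density of $y_k$ is $N(\tilde y_k\mid0,S_k)$. Here $S_k=P_k^-+\Sigma$, and the predicted covariance $P_k^-$ and the innovation $\tilde y_k$ satisfy
$$P_{k+1}^-=qI+\alpha^2\big((P_k^-)^{-1}+\Sigma^{-1}\big)^{-1},\qquad \tilde y_{k+1}=y_{k+1}-\alpha y_k+\alpha\Sigma S_k^{-1}\tilde y_k.\tag{2}$$

### 3.2. Exact Noise Adaptation

The convergence theorem of [2] takes $\Sigma$ to be static and confines its estimate to
$$\mathcal C=\{\Sigma:\mu_1I\le\Sigma\le\mu_2I\},\qquad 0<\mu_1<\mu_2.$$
We put these bounds in the prior. Let $p_0$ be any distribution with support $\mathcal C$, for example a truncated inverse Wishart distribution. The exact filter computes
$$p_k(\mathrm d\Sigma)\propto p_0(\mathrm d\Sigma)\prod_{j=1}^kN(\tilde y_j\mid0,S_j),\qquad \bar\Sigma_k=\int\Sigma\,p_k(\mathrm d\Sigma).$$
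Since $\bar\Sigma_k\in\mathcal C$, no boundary check is needed.

### 3.3. Exact Bayesian Adaptive Metropolis Algorithm

Let $\pi$ be a bounded probability density that vanishes outside its compact support, and let $\pi(\theta_0)>0$. An *adaptive sampler* is a process $(\theta_k,\Gamma_k)$, with $\Gamma_k>0$, adapted to a filtration $(\mathcal F_k)$. Given $\mathcal F_k$, it draws $\theta_*\sim N(\theta_k,\Gamma_k)$ and accepts it as $\theta_{k+1}$ with probability $\min\{1,\pi(\theta_*)/\pi(\theta_k)\}$. Otherwise $\theta_{k+1}=\theta_k$. We call an acceptance a *move*.

The posterior $p_k$ is always computed from $y_j=\theta_j$. The *exact Bayesian adaptive Metropolis* (EBAM) algorithm, with scale $\lambda>0$ and initial period $n_0\ge0$, uses
$$\Gamma_k=\lambda\bar\Sigma_0\quad(k<n_0),\qquad\Gamma_k=\lambda\bar\Sigma_k\quad(k\ge n_0).$$
To include approximate filters and bounded scale adaptation, define for $\Lambda\ge1$ the tracking event
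$$\mathcal T=\{\Lambda^{-1}\bar\Sigma_k\le\Gamma_k\le\Lambda\bar\Sigma_k\text{ for all sufficiently large }k\}.$$

## 4. Proof of Non-Convergence of EBAM

Our main result is the following.

**Theorem 1.** *Let $\pi_0$ be a bounded probability density with bounded support in $\mathbb R^d$. Fix a unit vector $e$, numbers $q,\mu_1,\varepsilon>0$, and $\Lambda\ge1$. For every sufficiently large $\mu_2$ there are $\eta_0>0$ and $0<z_1<z_2$ with the following property. Suppose that*
$$0<\eta<\eta_0,\qquad\alpha=1-\eta,\qquad z_1\le\eta^2z\le z_2,\qquad\pi=\pi_0(\cdot-ze).$$
*Then for every prior with support $\mathcal C$, all initial values, and every adaptive sampler,*
$$\liminf_{n\to\infty}\frac1n\sum_{k=1}^ne^T\theta_k\ \ge\ \max_{\theta\in\operatorname{supp}\pi}e^T\theta-\varepsilon\qquad\text{almost surely on }\mathcal T.$$

For EBAM, $\mathcal T$ is certain if $\Lambda=\max\{\lambda,1/\lambda\}$. By Markov's inequality, an asymptotic fraction of at least $1-\sqrt\varepsilon$ of the samples then lies in a slab of width $\sqrt\varepsilon$ at the edge of the support. For the uniform density on a unit cube, with $e$ a coordinate vector and $\varepsilon=10^{-4}$, this puts 99% of the samples in a set of probability 1%.

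Conversely, for small $\varepsilon$, every sampler that satisfies the strong law has $\mathbb P(\mathcal T)=0$. By Theorem 1 of [2], VBAM is such a sampler.

The idea of the proof is that the posterior has two competing modes. One gives proposals of moderate size, and the other gives proposals so large that the chain rarely moves. The second mode dominates when a short moving average of $e^T\theta_k$ exceeds a long one by a slowly varying threshold. This works as a ratchet in the direction $e$.

### 4.1. Notation and Supporting Lemmas

By rescaling we take $q=1$. Choose $D\ge1$ with $|x|\le D/2$ on the support of $\pi_0$, and put
$$X_k=\theta_k-ze,\qquad\Delta_k=X_k-X_{k-1},\qquad\xi_k=e^TX_k,\qquad\xi^*=\max_{\operatorname{supp}\pi_0}e^Tx,$$
with $\Delta_k=0$ for $k\le0$. We write $\langle Y_k\rangle=\limsup_nn^{-1}\sum_{k\le n}Y_k$. The *density* of a set of times is its upper density.

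Constants $c,C$ depend only on $\pi_0,e,\mu_1,\Lambda$ and on any subscripts shown. The constant $C'$ and the terms $O(\eta)$ may also depend on $\mu_2$, but they are uniform in $\eta$, $k$, $\Sigma$ and the sample path.

**Lemma 2.** *Suppose that $\Lambda^{-1}\bar\Sigma_k\le\Gamma_k\le\Lambda\bar\Sigma_k$. Given $\mathcal F_k$, the probability of a move is at most $C(\det\bar\Sigma_k)^{-1/2}$. The probability of a move with $X_{k+1}\in E$ is at least $c\,\pi_0(E)(\det\bar\Sigma_k)^{-1/2}$.*

*Proof.* Since $\Gamma_k\ge\mu_1I/\Lambda$, the proposal density between two points of the support is within constant factors of $(\det\bar\Sigma_k)^{-1/2}$. The support has finite volume, and the acceptance probability is at least $\pi(\theta_*)/\sup\pi$. ∎

**Lemma 3.** *Let $T$ be fixed, and let the variables $Y_k$ be uniformly bounded and $\mathcal F_{k+T}$-measurable. Then $n^{-1}\sum_{k\le n}(Y_k-\mathbb E[Y_k\mid\mathcal F_k])\to0$ almost surely. The probability that this average exceeds a fixed positive number in absolute value is exponentially small in $n$.*

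*Proof.* Apply the Azuma–Hoeffding inequality on each residue class modulo $T$. ∎

We next introduce the steady-state filter. Let $S_\alpha(\sigma)$ be the larger root of $S+\alpha^2\sigma^2/S=1+(1+\alpha^2)\sigma$, and let $K_\alpha=1-\alpha\sigma/S_\alpha\in(0,1)$. These functions are smooth in $(\alpha,\sigma)$, and $S_\alpha K_\alpha^2=1+\eta^2\sigma$.

For $\alpha=1$ we omit the index. Let $s=|1-\exp(i\omega)|^2$, and let $\mathrm d\omega$ denote normalized Lebesgue measure on the circle. Then
$$K(\sigma)=\frac2{1+\sqrt{1+4\sigma}},\qquad\frac{K^2}{|1-(1-K)\exp(i\omega)|^2}=\frac1{1+s\sigma},\tag{3}$$
and by Jensen's formula
$$\varphi(\sigma):=\log S(\sigma)=-2\log K(\sigma)=\int\log(1+s\sigma)\,\mathrm d\omega.$$
We apply these functions to $\Sigma$ spectrally. Define the moving averages
$$M_k^\alpha=M_{k-1}^\alpha+K_\alpha(\Sigma)(X_k-M_{k-1}^\alpha),\qquad M_0^\alpha=X_0,\tag{4}$$
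and, for $\alpha=1$, their increments
$$V_k(\Sigma)=M_k-M_{k-1}=\sum_{i\ge0}K(I-K)^i\Delta_{k-i}.\tag{5}$$
They are bounded and Lipschitz in $\Sigma\in\mathcal C$, uniformly in $k$, and $M_k^\alpha=M_k+O(\eta)$.

The translation is parametrized by a small number $h\in(0,1]$:
$$\ell=\varphi(\mu_2)-\varphi(\mu_1),\qquad\kappa=\frac{\ell-h}{\mu_2-\mu_1},\qquad z=\frac{\sqrt\kappa}{\eta^2},\qquad u=\eta z.$$
We also put
$$\gamma=K(\mu_2),\qquad\Phi(\Sigma)=\operatorname{tr}\varphi(\Sigma)-\kappa\,e^T\Sigma e.$$
As $\mu_2\to\infty$, we have $\ell\to\infty$, $\kappa\to0$ and $\gamma\sim\mu_2^{-1/2}$. For fixed $\mu_2$, we have $u\to\infty$ as $\eta\to0$.

**Lemma 4.** *(i) Up to an error that decays geometrically in $k$, uniformly in $\Sigma\in\mathcal C$ and in the path,*
$$-2\log N(\tilde y_k\mid0,S_k)=\mathrm{const}+\log\det S_\alpha(\Sigma)+w_k^T(I+\eta^2\Sigma)^{-1}w_k,$$
*where $w_k=\eta ze+M_k^\alpha-\alpha M_{k-1}^\alpha$. This also holds for $\eta=z=0$.*

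*(ii) For $z=\sqrt\kappa/\eta^2$,*
$$p_k(\mathrm d\Sigma)\propto\exp\Big(-u\psi_k(\Sigma)-\frac12\sum_{j\le k}g_j(\Sigma)\Big)p_0(\mathrm d\Sigma),\tag{6}$$
*where each $g_j$ is bounded and, for all large $k$,*
$$|\psi_k-e^TM_k|\le C'\eta,\qquad\big|g_k-\Phi-|V_k|^2\big|\le C'\eta.$$

*Proof.* (i) We use the usual contraction of the Riccati map (cf. [16]). In (2), the term $((P^-)^{-1}+\Sigma^{-1})^{-1}$ is monotone and subhomogeneous in $P^-$, and it is at most $\mu_2I$. Hence an inequality $P\le(1+x)P'$ passes to the next iterates with $x$ replaced by $x\mu_2/(1+\mu_2)$.

It follows that $S_k$ converges geometrically, uniformly on $\mathcal C$, to the steady state $S_\alpha(\Sigma)$. The coefficient $\alpha\Sigma S_k^{-1}$ in (2) therefore converges geometrically to the strict contraction $I-K_\alpha$. Solving the limiting recursion gives $K_\alpha\tilde y_k=w_k$ up to a geometrically small error. Now use $S_\alpha K_\alpha^2=I+\eta^2\Sigma$.

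(ii) By (4), $w_k=ue+w_k'$, where
$$w_k'=(I-\eta K_\alpha^{-1})(M_k^\alpha-M_{k-1}^\alpha)+\eta X_k=V_k+O(\eta).$$
Since $u^2\eta^2=\kappa$,
$$w_k^T(I+\eta^2\Sigma)^{-1}w_k=u^2-\kappa e^T\Sigma e+2ue^Tw_k'+|V_k|^2+O(\eta).$$
Set $\psi_k=e^T(I-\eta K_\alpha^{-1})M_k^\alpha$, so that $e^Tw_k'=\psi_k-\psi_{k-1}+\eta\xi_k$. The terms $u^2$ and $2u\eta\xi_k$ do not depend on $\Sigma$, and they cancel from the posterior. The differences of $\psi_k$ telescope, and we absorb $\psi_0$ into $g_1$. Finally, $\log\det S_\alpha=\operatorname{tr}\varphi(\Sigma)+O(\eta)$. ∎

### 4.2. The Two Modes of the Posterior

The process $(\Delta_k)$ need not be stationary, so we work along subsequences. Every sequence of times tending to infinity has a subsequence along which $k^{-1}\sum_{j\le k}\Delta_j\Delta_{j-i}^T$ converges for all $i$. The limits form a positive semidefinite sequence. They are therefore the autocovariances of a stationary process with a matrix-valued spectral measure $\nu$, which we call a *limit spectrum*.

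The total trace $|\nu|$ is the limit of $k^{-1}\sum_{j\le k}|\Delta_j|^2$, so $|\nu|\le D^2$. Define the Whittle-type contrast
$$J_\nu(\Sigma)=\Phi(\Sigma)+\int\operatorname{tr}\big[(I+s\Sigma)^{-1}\nu(\mathrm d\omega)\big].$$

**Lemma 5.** *Along a subsequence with limit spectrum $\nu$, we have $p_k(J_\nu>\min_{\mathcal C}J_\nu+4C'\eta)\to0$.*

*Proof.* By (3) and (5), $k^{-1}\sum_{j\le k}|V_j(\Sigma)|^2$ converges to the integral in $J_\nu$. The convergence is uniform by equicontinuity. Thus $k^{-1}\sum_{j\le k}g_j$ is uniformly within $C'\eta+o(1)$ of $J_\nu$, while $u\psi_k$ is bounded in $k$. In (6), compare the stated set with $\{J_\nu<\min J_\nu+C'\eta\}$, which has positive prior mass. ∎

We now show that moderate proposals are rare. Fix $0<\delta\le1/(16D^2)$. Using Lemma 2, choose $R\ge\mu_1+2$, independent of $\mu_2$, such that the probability of a move is at most $\delta$ when $\|\bar\Sigma_k\|>R$. In the rest of this section, "almost surely" means almost surely on $\mathcal T$.

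**Lemma 6.** *There is $h_0\in(0,1]$, independent of $\mu_2$, such that the following holds for $h\le h_0$, large $\mu_2$, and then small $\eta$. Almost surely, the times with $\|\bar\Sigma_k\|\le R$ have density at most $\delta$, and every limit spectrum satisfies $|\nu|\le1/8$.*

*Proof.* Let $f_k$ be the fraction of $j\le k$ with $\|\bar\Sigma_j\|\le R$. If $\limsup f_k>\delta$, then infinitely many $k$ satisfy both $f_k\ge\delta$ and $\|\bar\Sigma_k\|\le R$. Take a subsequence of these with a limit spectrum $\nu$.

We first show that $\nu$ is non-degenerate. At large times with $\|\bar\Sigma_j\|\le R$, the conditional law of $X_{j+1}$ dominates a fixed multiple of $\pi_0$. Hence $\operatorname{Cov}(\Delta_{j+1}\mid\mathcal F_j)\ge c_RI$ at these times. By Lemma 3, the martingale difference $\Delta_{j+1}-\mathbb E[\Delta_{j+1}\mid\mathcal F_j]$ has vanishing empirical correlation with this conditional mean and with each lagged increment. Its empirical covariance is asymptotically the average of the conditional covariances. Consequently every linear one-step predictor of the stationary process with spectrum $\nu$ has error covariance at least $c_R\delta I$.

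Let $F(\omega)$ be the density of the absolutely continuous part of $\nu$. The Wiener–Masani theorem [17] states that a nonsingular one-step prediction error covariance has determinant $\exp\int\log\det F\,\mathrm d\omega$. Since $\lambda_{\min}(F)\ge\det F/(\operatorname{tr}F)^{d-1}$, two applications of Jensen's inequality give
$$\int\lambda_{\min}(F)\,\mathrm d\omega\ge c_*:=(c_R\delta)^dD^{-2(d-1)}.\tag{7}$$

Put $R'=2dR$, and let $\Sigma\in\mathcal C$ satisfy $\|\Sigma\|\le R'$. Take $e$ as the first basis vector. Let $\Sigma_\perp$ be the block of $\Sigma$ on $e^\perp$, and set $\Sigma'=\operatorname{diag}(\mu_2,\Sigma_\perp)\in\mathcal C$. Block inversion gives
$$\det(I+s\Sigma)=\tau\det(I+s\Sigma_\perp),\qquad(I+s\Sigma)^{-1}=\operatorname{diag}\big(0,(I+s\Sigma_\perp)^{-1}\big)+\tau^{-1}ww^T.$$
Here the Schur complement satisfies $1+s\mu_1\le\tau\le1+4R'$, and $w=w(\omega)$ has first entry one. By (4) we also have $|V_k(\mu_2I)|\le\gamma D$, so $\int(1+s\mu_2)^{-1}\mathrm d\nu_{11}\le\gamma^2D^2$. Together with (7), these facts yield
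$$J_\nu(\Sigma)-J_\nu(\Sigma')\ge-\ell+\kappa(\mu_2-R')+\frac{c_*}{1+4R'}-\gamma^2D^2\ge\frac{c_*}{1+4R'}-h-\kappa R'-\gamma^2D^2.$$

Let $h_0=\min\{1,c_*/(4+16R')\}$. For large $\mu_2$ the right side is at least $2h_0$. For small $\eta$, Lemma 5 then gives $p_k(\|\Sigma\|\le R')\to0$ along the subsequence. But $\operatorname{tr}\bar\Sigma_k\le dR$, so this mass is at least $1/2$ by Markov's inequality. This contradiction proves the first claim.

By Lemma 3 and the choice of $R$, moves have density at most $2\delta$. Hence $|\nu|\le2\delta D^2\le1/8$. ∎

For a unit vector $v$, write $\Sigma_v=\mu_1I+(\mu_2-\mu_1)vv^T$.

**Lemma 7.** *Suppose that $|\nu|\le1/8$ and $\ell-h\ge1$. Every minimizer of $J_\nu$ on $\mathcal C$ belongs to $\{\mu_1I,\Sigma_v\}$, where $vv^T$ depends continuously on $(\nu,h)$ in the weak topology and*
$$\|vv^T-ee^T\|^2\le\frac1{8(\ell-h)}.$$

*Proof.* Put $N(\sigma)=\operatorname{Re}\int(1+s\sigma)^{-1}\mathrm d\nu$. For a spectral decomposition $\Sigma=\sum_i\sigma_iv_iv_i^T$,
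$$J_\nu(\Sigma)=\sum_i\big[\varphi(\sigma_i)-\kappa\sigma_i(e^Tv_i)^2+v_i^TN(\sigma_i)v_i\big].$$
Since $0\le s\le4$ and $\int s^2\mathrm d\omega=6$, the second derivative in $\sigma_i$ is at most $(-6+32|\nu|)/(1+4\sigma_i)^2<0$. A minimizer therefore has the form $\mu_1I+(\mu_2-\mu_1)\Pi$, where $\Pi$ is an orthogonal projection. Its value is $J_\nu(\mu_1I)+\operatorname{tr}(\Pi W)$, with
$$W=\ell I-(\ell-h)ee^T-\big(N(\mu_1)-N(\mu_2)\big).$$

The matrix in parentheses lies between $0$ and $I/8$. Thus $W$ has one eigenvalue at most $h$, and any others are at least $\ell-1/8>h$. Let $v$ be a unit eigenvector for this simple smallest eigenvalue. Then $vv^T$ is continuous in $W$, and $\Pi$ must be $0$ or $vv^T$. Finally, $v^TWv\le h$ gives $(\ell-h)(1-(e^Tv)^2)\le1/8$, which is the stated bound. ∎

### 4.3. The Switching Rule

From now on $h\in[h_0/2,h_0]$. This interval determines $z_1$ and $z_2$, and all choices below are uniform over it. The short and long moving averages are
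$$a_k=e^TM_k(\mu_1I),\qquad b_k=e^TM_k(\mu_2I).$$
Both lie in $[\xi^*-D,\xi^*]$.

**Lemma 8.** *For large $\mu_2$ and then small $\eta$, there is an adapted real process $t_k$ such that, almost surely, all large $k$ have the following properties. Probabilities refer to step $k+1$ and are conditional on $\mathcal F_k$.*

*(R1) A move has probability at least $c\gamma$. Given a move, the law of $X_{k+1}$ dominates $c\pi_0$.*

*(R2) If $a_k-b_k-t_k\ge2\delta$, a move has probability at most $C\gamma$.*

*(R3) If $a_k-b_k-t_k\le-2\delta$, then $\|\bar\Sigma_k\|\le R$.*

*(R4) $|t_k-t_{k-1}|\le C'/u$, and $t_k-t_{k-1}\ge\big(h/2-|V_k(\mu_1I)|^2\big)/(2u)$.*

*Proof.* Let $\mathcal V$ be the set of unit vectors with $\|vv^T-ee^T\|\le\delta/(4D)$. For large $\mu_2$ it contains the vectors of Lemma 7. For $v\in\mathcal V$,
$$\Phi(\Sigma_v)\ge\Phi(\mu_1I)+h,\qquad|e^TM_k(\Sigma_v)-b_k|\le\delta/4.$$
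The second inequality follows from $M_k(\Sigma_v)=(I-vv^T)M_k(\mu_1I)+vv^TM_k(\mu_2I)$.

Let $\mathcal A$ and $\mathcal B_v$ be the open balls in $\mathcal C$ of radius $\zeta\le1$ around $\mu_1I$ and $\Sigma_v$, and let $\mathcal B=\bigcup_{v\in\mathcal V}\mathcal B_v$. By Lemma 4, we can choose $\zeta$ and then $\eta$ so small that, for large $k$,
$$\sup_{\mathcal A}|\psi_k-a_k|\le\frac\delta2,\qquad\sup_{\mathcal B}|\psi_k-b_k|\le\frac\delta2,\qquad\inf_{\mathcal B}g_k-\sup_{\mathcal A}g_k\ge\frac h2-|V_k(\mu_1I)|^2.\tag{8}$$

The measures with $|\nu|\le1/8$ form a weakly compact set. By Lemma 7 and continuity, $J_\nu-\min J_\nu$ is therefore bounded away from zero outside $\mathcal A\cup\mathcal B_{v(\nu,h)}$, uniformly in $\nu$ and $h$. For small $\eta$, Lemmas 5 and 6, applied to arbitrary subsequences, give
$$\sup_{v\in\mathcal V}p_k(\mathcal A\cup\mathcal B_v)\to1\quad\text{almost surely}.\tag{9}$$
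For each large $k$ we thus have $\bar\Sigma_k\le\Sigma_v+2I$ for some $v$. Hence $\det\bar\Sigma_k\le C\mu_2$, and Lemma 2 gives (R1).

Define
$$t_k=\frac1u\log\frac{\int_{\mathcal A}\exp(-\frac12\sum_{j\le k}g_j)\,\mathrm dp_0}{\int_{\mathcal B}\exp(-\frac12\sum_{j\le k}g_j)\,\mathrm dp_0}.$$
At step $k$, each integral is multiplied by a weighted average of $\exp(-g_k/2)$ over its domain. So (R4) follows from (8) and the bound on $g_k$ in Lemma 4. By (6) and (8),
$$\Big|\frac1u\log\frac{p_k(\mathcal B)}{p_k(\mathcal A)}-(a_k-b_k-t_k)\Big|\le\delta.$$

Take $u$ large and use (9). In the case (R2) we get $p_k(\mathcal B)\ge1/2$. Since $e^T\Sigma e\ge\mu_2/2$ on $\mathcal B$, this gives $\det\bar\Sigma_k\ge\mu_1^{d-1}\mu_2/4$, and Lemma 2 applies. In the case (R3) we get $p_k(\mathcal C\setminus\mathcal A)\le1/\mu_2$, so that $\|\bar\Sigma_k\|\le\mu_1+2\le R$. ∎

Call a time $k$ *regular* if (R1)–(R4) hold at $k$; this is an $\mathcal F_k$-measurable event. Call $k$ *$r$-high* if $\xi_k>\xi^*-r$ and $a_k>\xi^*-2r$. If $k$ is $r$-high and the chain does not move, then $k+1$ is $r$-high.

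**Lemma 9.** *For each $r>0$ there are $L_r$ and $c_r>0$, independent of $\mu_2$ and $\delta$, with the following property. Given $\mathcal F_k$ and a move from a regular time $k$, with probability at least $c_r$ one of the times $k+1,\dots,k+L_r$ is $r$-high or irregular. Starting from any stopping time, the expected number of moves until an $r$-high or irregular time is at most $L_r/c_r$.*

*Proof.* The set $E=\{x:e^Tx>\xi^*-r\}$ has positive $\pi_0$-measure. By (R1), a move from a regular time lands in $E$ with probability at least $c\pi_0(E)$. At a regular time, a chain in $E$ stays in $E$ for one step with at least the same probability, whether or not it moves.

Choose $L_r$ with $(1-K(\mu_1))^{L_r}D\le r$. After $L_r$ consecutive visits to $E$, the time is $r$-high. The last claim follows by repeated attempts, each of which starts with a move and lasts at most $L_r$ steps. ∎

### 4.4. Proof of Theorem 1

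Let $r=\min\{\varepsilon/8,1\}$. The remaining parameters are chosen in the order $\delta,R,h_0,\mu_2,\zeta,\eta$. We require $\delta\le r/2$; one further condition, involving only $r$ and the fixed data, appears at the end. Put $T=\lceil1/\gamma\rceil$, and take $\eta$ so small that $C'T/u\le\delta$. Then $t_k$ changes by at most $\delta$ over $T$ regular steps.

*Step 1: the threshold is rarely below $-6\delta$.* Let $N_k$ count the moves made from times $j\in[k,k+T)$ such that $k,\dots,j$ are all regular. Suppose that $t_k\le-5\delta$. At each such $j$ that is $\delta$-high,
$$a_j-b_j-t_j\ge-2\delta+4\delta=2\delta.$$
By (R2), the expected number of counted moves from $\delta$-high times is at most $C\gamma T\le2C$. The other counted moves occur in stretches of times that are not $\delta$-high. Each stretch starts at $k$ or directly after a move from a $\delta$-high time. Lemma 9 gives
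$$\mathbb E[N_k\mid\mathcal F_k]\le2C+(1+2C)L_\delta/c_\delta\qquad\text{on }\{t_k\le-5\delta\}.\tag{10}$$

For large $k$, the variable $N_k$ counts all moves in its window. Jensen's inequality in (5) then gives
$$\sum_{j=k+1}^{k+T}|V_j(\mu_1I)|^2\le D^2\big(N_k+1/K(\mu_1)\big).$$
By (R4),
$$t_{k+T}-t_k\ge\frac{Y_k}{2u},\qquad Y_k:=\frac{hT}2-D^2\big(N_k+1/K(\mu_1)\big).$$
Neither $h_0$ nor the bound (10) depends on $\mu_2$. For large $\mu_2$ we therefore have $\mathbb E[Y_k\mid\mathcal F_k]\ge hT/4$ on $\{t_k\le-5\delta\}$.

Let $\chi$ equal one on $(-\infty,-6\delta]$, vanish on $[-5\delta,\infty)$, and be linear in between. Put $U(t)=\int_t^\infty\chi$. For large $k$, Taylor's formula gives
$$U(t_{k+T})-U(t_k)\le-\chi(t_k)\frac{Y_k}{2u}+\frac1{2\delta}\Big(\frac{C'T}u\Big)^2.$$
The partial sums of the left side are bounded below, because they telescope and $U\ge0$. Averaging, and applying Lemma 3 to $\chi(t_k)Y_k$, we obtain
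$$\langle\chi(t_k)\rangle\le\frac{4C'^2T}{\delta hu}.$$
For small $\eta$, the times with $t_k\le-6\delta$ thus have density at most $\delta$.

*Step 2: the two averages are usually close.* By Step 1, (R3) and Lemma 6, we have $a_k-b_k>t_k-2\delta>-8\delta$ outside a set of times of density $2\delta$. Summing (4) shows that the time averages of $a_k$, $b_k$ and $\xi_k$ differ by $o(1)$. Hence
$$\langle(a_k-b_k)^+\rangle=\langle(a_k-b_k)^-\rangle\le(8+2D)\delta.\tag{11}$$
At a regular time with $t_k>2r$, (R3) shows that either $\|\bar\Sigma_k\|\le R$ or $a_k-b_k>r$. By Lemma 6 and (11), the times with $t_k>2r$ have density at most $C_r\delta$.

*Step 3: the long average is usually near the maximum.* Put $T'=\lfloor r/(2D\gamma)\rfloor$, so that $2T'\le T$. Take $\mu_2$ so large that $T'\ge2L_r$ and $C\gamma\le1/2$. Call $k$ *low* if $b_k\le\xi^*-7r$ and $t_k\le2r$.

Let $k$ be low, and consider $j\in[k,k+2T']$ before the first irregular time in this interval. Then $b_j\le b_k+2T'\gamma D\le\xi^*-6r$ and $t_j\le2r+\delta$. If $j$ is $r$-high, it follows that
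$$a_j-b_j>4r,\qquad a_j-b_j-t_j\ge2\delta.$$
Consider three successive events, counting each as successful also if an irregular time intervenes.

- A move occurs in the first $T'-L_r$ steps. By (R1), this has probability at least $1-\exp(-cr/(8D))$.
- An $r$-high time follows within $L_r$ steps. By Lemma 9, this has conditional probability at least $c_r$.
- No further move occurs up to time $k+2T'$. By (R2), this has conditional probability at least $(1-C\gamma)^{2T'}\ge\exp(-2C)$.

The product of these bounds is independent of $\delta$ and $\mu_2$. For large $k$ there are no irregular times, so success implies
$$\sum_{j=k+1}^{k+2T'}(a_j-b_j)^+\ge4rT'.$$
Sum over the low times, and apply Lemma 3 to the indicators of success. Each $j$ belongs to at most $2T'$ windows, so (11) shows that the low times have density at most $C_r\delta$.

Together with Step 2, this shows that the times with $b_k\le\xi^*-7r$ have density at most $C_r\delta$. Therefore
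$$\liminf_n\frac1n\sum_{k\le n}\xi_k=\liminf_n\frac1n\sum_{k\le n}b_k\ge\xi^*-7r-DC_r\delta.$$
The constant $C_r$ does not depend on $\delta$ or on any later choice. Taking $\delta\le r/(DC_r)$ at the outset completes the proof. ∎

## 5. Convergence for the Random Walk Model

Theorem 1 allows $\alpha$ to be arbitrarily close to one. The next theorem shows that almost sure failure cannot occur at $\alpha=1$.

**Theorem 10.** *Consider EBAM with $\alpha=1$, any $q,\lambda>0$, a prior with support $\mathcal C$, and a bounded target density $\pi$ with bounded support. There is an event $\mathcal E$ such that, for every bounded measurable $f$,*
$$\frac1n\sum_{k=1}^nf(\theta_k)\to\int f(\theta)\pi(\theta)\,\mathrm d\theta\qquad\text{almost surely on }\mathcal E.$$
*It has positive probability for every $n_0\ge0$, and $\mathbb P(\mathcal E)\ge1-C\exp(-cn_0)$ with constants independent of $n_0$.*

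We again take $q=1$, and constants may now depend on everything except $n_0$ and time. We parametrize the model by the Kalman gain $K=K(\Sigma)$, which ranges over the convex set
$$\mathcal G=\{K:\gamma I\le K\le K(\mu_1)I\}.$$
Write $H_j(K)=|V_j|^2$, with $V_j$ as in (5). The derivatives of $H_j$ up to order three are uniformly bounded on $\mathcal G$. Truncating the series (5) at a large lag changes them by a uniformly small amount.

**Lemma 11.** *For a two-sided stationary Metropolis chain with a fixed Gaussian proposal, $K\mapsto\mathbb EH_0(K)$ is convex on $\mathcal G$.*

*Proof.* The kernel is reversible, and it is a positive operator (cf. [18]). Indeed, the rejection part of its quadratic form is nonnegative. The acceptance part equals
$$\int_0^\infty\iint_{\pi(x)>t,\ \pi(y)>t}f(x)N(x-y\mid0,\Gamma)f(y)\,\mathrm dx\,\mathrm dy\,\mathrm dt,$$
which is nonnegative because the Gaussian density is a positive definite function.

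By the spectral theorem, $\operatorname{Cov}(\theta_0,\theta_j)=\int_{[0,1]}\rho^{|j|}G(\mathrm d\rho)$ for a positive semidefinite matrix measure $G$. For a scalar process with autocovariance $\rho^{|j|}$ and a scalar gain $K$, summing geometric series in (4) gives
$$\mathbb EV_0^2=\frac{2(1-\rho)K^2}{(2-K)(1-\rho+\rho K)}.$$
Apply this in an eigenbasis of the matrix $K$, and use partial fractions:
$$\mathbb EH_0(K)=\int\frac{2(1-\rho)}{1+\rho}\operatorname{tr}\Big[\Big(K(2I-K)^{-1}K+\rho K\big((1-\rho)I+\rho K\big)^{-1}K\Big)G(\mathrm d\rho)\Big].$$
For $Y>0$, the expression $v^TKY^{-1}Kv=\sup_w(2w^TKv-w^TYw)$ is jointly convex in $(K,Y)$. Since $\rho\ge0$, the integrand is convex. ∎

*Proof of Theorem 10.* Suppose first that $n_0$ is large. By Lemma 4(i), the likelihood is proportional to $\exp(-kF_k(K)/2+O(1))$, with a deterministic bound on the error, where
$$F_k(K)=-2\log\det K+\frac1k\sum_{j\le k}H_j(K).$$
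Since $K\le I$, the first term has second derivative at least $2$ in every symmetric direction of unit Frobenius norm. Let $\tau$ be the first $k\ge n_0$ at which the second term has such a derivative below $-1$ somewhere on $\mathcal G$. Put $\mathcal E=\{\tau=\infty\}$.

For $n_0\le k<\tau$, the function $F_k$ is $1$-strongly convex and uniformly Lipschitz. The posterior mass at distance more than $x$ from its minimizer is therefore at most $C\exp(-kx^2/8)/m(x)$. Here $m(x)$ is the infimum of the prior masses of balls of radius $cx^2$ centered in $\mathcal G$, which is positive by compactness.

Also $\sup|F_k-F_{k-1}|\le C/k$, so successive minimizers differ by $O(k^{-1/2})$. There is thus a deterministic sequence $\epsilon_k\to0$, independent of $n_0$, with
$$\|\Gamma_k-\Gamma_{k-1}\|\le\epsilon_k\qquad(n_0<k<\tau).\tag{12}$$

Modify the sampler by setting $\Gamma_k=\Gamma_{\tau-1}$ for $k\ge\tau$. This changes neither $\tau$ nor the path on $\mathcal E$, and (12) now holds for all $k\ne n_0$. The kernels with $\Gamma\in\lambda\mathcal C$ dominate a common multiple of $\pi$. They are also uniformly continuous in $\Gamma$ in total variation.

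Consequently, for every lag $l$ and tolerance $x>0$, there are $L$ and $j_0$, independent of $n_0$, with the following property. If $j\ge j_0$ and $n_0\notin[j-L,j]$, the law of $(\theta_{j-l},\dots,\theta_j)$ given $\mathcal F_{j-L}$ is within $x$, in total variation, of the corresponding law for the stationary chain with proposal covariance $\Gamma_{j-L}$. Taking $l=0$, applying Lemma 3 and letting $x\to0$ proves the strong law for the modified sampler, and hence for EBAM on $\mathcal E$.

Next take $l$ large and $x$ small. By Lemma 11, every unit-direction second derivative of $H_j$ has conditional mean at least $-1/4$ given $\mathcal F_{j-L}$, apart from at most $j_0+L+1$ indices. For large $n_0$, these indices contribute at least $-1/4$ to any average over $k\ge n_0$ terms.

Choose a finite net of points and directions that approximates all these derivatives within $1/4$. The event $\tau=k$ then requires a deviation of at least $1/4$ in Lemma 3 at some element of the net. Thus $\mathbb P(\tau=k)\le C\exp(-ck)$, and summing over $k\ge n_0$ gives the probability bound.

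Finally, let $n_0$ be arbitrary, and compare with a large initial period $n_1\ge n_0$. Since the support is bounded, rejection always has positive probability, so Metropolis kernels with different covariances are mutually absolutely continuous. The two samplers therefore have equivalent laws up to time $n_1$, and they use the same rule afterwards. Their path laws are equivalent, so the event constructed for $n_1$ has positive probability for $n_0$ as well. ∎

## 6. Conclusion and Discussion

We have shown that the strong law of [2] cannot be extended, over the same class of models and targets, from the variational filter to the exact one. The obstruction applies to every filter whose estimate eventually stays within a prescribed factor of the exact posterior mean, including any particle filter of that accuracy. The diminishing adaptation required in [2] is therefore a real restriction on the filter, and it can be incompatible with accuracy.

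There is a simple safeguard. If $\bar\Sigma_k$ is replaced by its running average, the proposal covariance changes by $O(1/k)$ per step, and the strong law follows from the general theory [7]. In the setting of Theorem 1, this average necessarily fails to track the posterior mean.

The results have limitations. The counterexample needs a large upper bound $\mu_2$ and a target far from the point to which the model reverts, and we have not optimized the constants. Both theorems assume that the prior has support $\mathcal C$. For the random walk model, convexity in the gain protects the sampler with high probability after a long initial period. Whether the strong law holds there with probability one remains open.
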